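# Gaussian Process Optimization with a Black-Box Kernel: $\widetilde\Theta(d_{\rm eff})$ Operations per Arm for the Whole Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing a noisy function over $A$ alternatives with a Gaussian process (GP) is expensive mainly because of the posterior variances. The BKB algorithm of Calandriello et al. (2019) runs for $T$ steps in $\widetilde O(TAd^2)$ time with $\widetilde O(d\sqrt T)$ regret, where $d$ is the effective dimension of the evaluated points. Later methods reduce the regret or remove the product $TA$, but the fastest still spend about $d^2$ operations on each alternative.

We introduce PKB (*probed kernel bandit*). For every bounded kernel, it has regret $O(\sqrt{dT\log A})$, total time $\widetilde O(T+Ad+d^\omega)$ and space $\widetilde O(A+d^2)$, where $\omega$ is a matrix multiplication exponent. We prove that the term $Ad$ is necessary: a learner with $o(Ad)$ kernel evaluations does no better, in the worst case, than one that ignores the kernel. The running time is therefore optimal up to logarithms whenever $A\ge d^{\omega-1}$ or $T\ge d^\omega$. We also show that BKB's variance guarantee, at all arms and all steps, can be maintained under any adaptive selection rule in $\widetilde O(T+Ad+d^{\omega+1})$ total time.

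**Keywords:** *Gaussian process optimization; kernelized bandits; regret; sketching; posterior variance; query complexity*

## 1 Introduction

Many design and recommendation problems ask for the best item in a very large list, when items can only be assessed by noisy trials. Bandit optimization models this task as $T$ sequential evaluations of an unknown function $f$ on $A$ arms. Performance is measured by the regret, the reward lost by not always choosing the best arm. A kernel lets the learner share information between arms, so that the regret depends on an effective dimension $d$ and hardly at all on $A$.

The standard algorithm, GP-UCB (Srinivas et al., 2010), pays for this sharing by computing a posterior mean and variance for every arm at every step. We ask how much of that computation is necessary. In the following review, $\gamma_T$ is the maximal information gain, which equals the worst-case effective dimension up to a logarithm.

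**Inducing points:** Calandriello et al. (2019) sample inducing points according to their posterior variance. Their algorithm BKB keeps all variances accurate (their Theorem 1) and has $\widetilde O(d\sqrt T)$ regret (their Theorem 2), in $\widetilde O(TAd^2)$ time and $\widetilde O(Ad)$ space. Calandriello et al. (2020) resample the inducing points less often, and Zenati et al. (2022) grow them incrementally. Both keep the same regret rate.

**Repeated evaluations:** MINI-GP-UCB (Calandriello et al., 2022) changes arm only $\widetilde O(\gamma_T)$ times and has $\widetilde O(\gamma_T\sqrt T)$ regret. If its scores are maintained by rank-one updates, it runs in $\widetilde O(T+A\gamma_T^2+\gamma_T^4)$ time. This is the best dependence on $A$ and $T$ that we know of for general kernels.

**Elimination:** Regret $\widetilde O(\sqrt{\gamma_TT})$ is attained by Valko et al. (2013), Camilleri et al. (2021) and Li and Scarlett (2022), and with inducing points by Vakili et al. (2022). Ma and Scarlett (2026) show that this rate is optimal up to logarithms for general kernels. These algorithms either score all surviving arms at every step or solve a design problem on the full kernel matrix.

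**Fast variance estimates:** When explicit features are available, random projections estimate all variances quickly (Spielman and Srivastava, 2011). A kernel does not provide such features. Lanczos and simulation methods for GPs (Pleiss et al., 2018; Gyger et al., 2024) obtain their speed from structured covariance approximations.

### 1.1 Contributions

Our main result improves BKB in regret, time and space at once, for a finite arm set and an arbitrary bounded kernel. PKB has regret $O(\sqrt{dT\min\{\log A,d\}})$ and runs in $\widetilde O(T+Ad+d^\omega)$ time (Theorems 1 and 3). Compared with MINI-GP-UCB, it saves a factor of the dimension in the work per arm and the square root of that factor in the regret. The regret rate alone was known up to logarithms. The advance is the cost at which it is reached.

Second, we prove a matching lower bound of $\Omega(Ad)$ kernel evaluations (Theorem 4). This determines, up to logarithms, the worst-case number of evaluations needed for near-optimal regret. It also determines the running time, unless $d^\omega$ exceeds both $T$ and $Ad$.

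Third, we strengthen BKB's variance theorem independently of any selection rule. An explicit table of all $A$ posterior variances can be kept accurate at every step with $\widetilde O(d)$ operations per arm over the entire horizon, plus terms that do not scale with $A$ (Theorem 2).

## 2 Background

**Notation.** The arm set $\mathcal A$ has $A$ elements, and $k$ is a positive semidefinite kernel with $k(x,x)\le\kappa^2$. We write $k(x,y)=\phi(x)^\top\phi(y)$, with features in a space of dimension at most $A$. The features appear only in the analysis. We fix a regularization $\lambda>0$ and put $\Lambda=\log(e+\kappa^2/\lambda)$. The symbol $\widetilde O$ hides fixed powers of $\log(AT(2+\kappa^2/\lambda)/\delta)$, where $\delta\in(0,1)$ is the failure probability.

**Optimization under bandit feedback.** At step $t\le T$ the learner pulls $x_t\in\mathcal A$ and observes $y_t=f(x_t)+\eta_t$. The function has RKHS norm at most $F$, so $f(x)=\phi(x)^\top w_\star$ with $\|w_\star\|\le F$. The noise variables are independent of each other and of the learner's random bits, and $\mathbb Ee^{a\eta_t}\le e^{a^2\xi^2/2}$ for all real $a$. The regret is $R_T=\sum_{t\le T}(f(x_\star)-f(x_t))$, where $x_\star$ maximizes $f$.

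**Cost model.** The learner sees arms as labels and accesses $k$ by evaluating it. A kernel evaluation, an arithmetic operation, a square root, a logarithm and a uniform random draw each cost one unit.

We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ time and $O(m^2)$ space. Block recursion then inverts and factors positive definite matrices at the same cost (Bunch and Hopcroft, 1974). One may take $\omega=3$, or $\omega=2.372$ (Alman et al., 2025), or, by a recent preprint, any $\omega>9/4$ (OpenAI, 2026).

### Designs and the GP posterior

A *design* is a list $D=((z_1,n_1),\dots,(z_m,n_m))$ of arms with positive weights, and $|D|=m$. Define

$$V_D=\lambda I+\sum_in_i\phi(z_i)\phi(z_i)^\top,\qquad \sigma_D^2(x)=\phi(x)^\top V_D^{-1}\phi(x),\qquad d_{\rm eff}(D)=\operatorname{Tr}(I-\lambda V_D^{-1}).$$

As in BKB, $\sigma_D^2$ is the posterior variance divided by $\lambda$. Let $K_D=[k(z_i,z_j)]$, $k_D(x)=[k(z_i,x)]$ and $M_D=(K_D+\lambda\operatorname{diag}(1/n_i))^{-1}$. The Woodbury identity gives

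$$\lambda\,\phi(x)^\top V_D^{-1}\phi(y)=k(x,y)-k_D(x)^\top M_Dk_D(y),\qquad d_{\rm eff}(D)=\operatorname{Tr}(K_DM_D).\tag{1}$$

If each $z_i$ is pulled $n_i$ times with average reward $\bar y_i$, the posterior mean is $\mu_D(x)=k_D(x)^\top M_D\bar y$.

Let $X_t$ be the design of the first $t$ pulls with unit weights, and abbreviate $V_t=V_{X_t}$ and $\sigma_t=\sigma_{X_t}$. Our bounds use

$$d=1+d_{\rm eff}(X_T).$$

This quantity depends only on the arms actually pulled, and the algorithms do not need to know it. It satisfies $d\le1+\min\{A,T,2\gamma_T\}$, where $\gamma_T=\max_{X_T}\frac12\log\det(V_T/\lambda)$.

## 3 Probed Kernel Bandits

PKB combines a cheap way to estimate many variances with a way to explore that needs only polylogarithmically many such passes over the arms.

### 3.1 The algorithm

**Probing the variances.** Evaluating (1) costs $m^2$ operations per arm. A random projection of the quadratic form does not give relative accuracy, because the two terms in (1) nearly cancel. We instead multiply small diagonal blocks of the posterior covariance by random sign vectors. The subtraction is then exact, and one product of cost $O(m^2)$ serves $m$ arms. A random pilot sample removes the correlations that would make this estimate noisy.

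The sign probe is due to Bekas et al. (2007), and removing a low-rank part first follows Meyer et al. (2021) and Baston and Nakatsukasa (2022). Appendix A proves the version we need. Put $\rho_D=2+\lambda^{-1}\sum_in_ik(z_i,z_i)$.

**Lemma 1.** *Let $|D|=m\ge1$, let $\mathcal B$ be a set of $B$ arms, and let $0<\varepsilon,\delta<1$. A procedure $\mathrm{Probe}(D,\mathcal B,\varepsilon,\delta)$ returns estimates such that, with probability at least $1-\delta$,*

$$|\widetilde\sigma^2(x)-\sigma_D^2(x)|\le\varepsilon\sigma_D^2(x)\quad\text{for all }x\in\mathcal B.$$

*Up to a factor $O(\log^2(B\rho_D/\delta))$, it uses $Bm\varepsilon^{-2}+m^\omega$ time, $Bm\varepsilon^{-2}+m^2$ kernel evaluations and $B+m^2$ space.*

For an empty design, Probe returns the exact values $k(x,x)/\lambda$.

**Choosing the arms.** Greedy exploration would make one pass for each selected arm, which brings back a cost of $Ad^2$. PKB instead samples a short list from the arms whose variance exceeds a threshold, and processes this list exactly. Either the design doubles in size or half of the uncertain arms fall below the threshold. This is the sample-and-prune idea of Kumar et al. (2013). We place it inside phased elimination (Camilleri et al., 2021; Li and Scarlett, 2022) and repeat pulls as Calandriello et al. (2022) do.

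> **Algorithm 1: PKB**
>
> Set $L=\lceil\log_2T\rceil$, $N=(L+1)^2\lceil2\log_2(2A)+1\rceil$, $\delta'=\delta/(4N)$, $\delta_\ell=2^{\ell-L-2}\delta$ and $\mathcal A_0=\mathcal A$. Stop as soon as $T$ pulls have been made.
>
> For each *phase* $\ell=0,\dots,L$:
>
> 1. Set $D\leftarrow\emptyset$.
> 2. For each *level* $j=0,\dots,\ell$, set $\mathcal B\leftarrow\mathcal A_\ell$ and repeat:
>    - *Filter.* Run $\mathrm{Probe}(D,\mathcal B,\frac13,\delta')$ and keep in $\mathcal B$ the arms with $\widetilde\sigma^2(x)>\frac43 2^{-j}$. If none remains, end the level.
>    - *Draw.* Sample $s=\max\{4(|D|+1),\lceil8\log(1/\delta')\rceil\}$ arms independently and uniformly from $\mathcal B$. Scan them in order, appending $(z,2^j)$ to $D$ whenever the current exact variance satisfies $\sigma_D^2(z)>2^{-j}$.
>    - *Pull.* Pull each newly appended arm $2^j$ times, in order.
> 3. Compute $\mu_D$ from the rewards of this phase, and set
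> $$\beta_\ell=\sqrt\lambda F+2\xi\sqrt{\min\{\log(2A),d_{\rm eff}(D)\}+\log(1/\delta_\ell)},$$
> $$\mathcal A_{\ell+1}=\Big\{x\in\mathcal A_\ell:\ \mu_D(x)\ge\max_{y\in\mathcal A_\ell}\mu_D(y)-2\beta_\ell2^{(1-\ell)/2}\Big\}.$$
>
> Spend any remaining pulls on one arm of $\mathcal A_{L+1}$, and call this phase $L+1$.

### 3.2 Complexity analysis

The cost is governed by the number of filters and the size of the design. The doubling-or-halving alternative limits each level to $O(\log A)$ filters. The size is controlled by lowering the threshold gradually. Each selected arm at least doubles a determinant, while its variance was already close to the threshold when the level began. Both can hold for many arms only if the effective dimension is large.

**Theorem 1.** *With probability at least $1-\delta/2$, PKB satisfies the following.*

1. *When level $j$ of phase $\ell$ ends, $\sigma_D^2(x)\le2^{1-j}$ for all $x\in\mathcal A_\ell$.*
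2. *In each level, at most $9\Lambda d$ entries are pulled, wholly or in part.*
3. *The whole run uses $O(T)+\widetilde O(Ad+d^\omega)$ time, $\widetilde O(Ad)$ kernel evaluations and $\widetilde O(A+d^2)$ space.*

**Computational complexity.** The term $Ad$ is the cost of evaluating one posterior mean with $d$ inducing points on all arms. Fast matrix multiplication is often unnecessary. BKB's regret $d\sqrt T$ improves on the kernel-free rate $\sqrt{AT}$ only when $d^2<A$, and throughout that range PKB takes $\widetilde O(T+Ad)$ time even with $\omega=3$.

**Accurate variances at every step.** PKB consults the variances only occasionally, whereas BKB provides them at all times. This stronger guarantee is available at the same cost per arm.

**Theorem 2.** *Let $0<\varepsilon<1$. There is an online algorithm that maintains a growing weighted dictionary and an explicit table $(\widetilde\sigma_t^2(x))_{x\in\mathcal A}$ with the following property. Let each $x_t$ be chosen by any rule, which may depend on earlier tables, earlier dictionaries and outside randomness such as rewards. With probability at least $1-\delta$,*

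$$(1-\varepsilon)\widetilde\sigma_t^2(x)\le\sigma_t^2(x)\le(1+\varepsilon)\widetilde\sigma_t^2(x)\quad\text{for all }t\le T,\ x\in\mathcal A,$$

*the dictionary has fewer than $m=\widetilde O(d/\varepsilon^2)$ entries, and the total time is $O(T)+\widetilde O(Am\varepsilon^{-3}+m^{\omega+1})$.*

The algorithm recomputes an arm's variance at a random rate proportional to its relative decrease. Each arm is then recomputed $\widetilde O(1/\varepsilon)$ times on average, and a tree of sketches finds the arms that are due. Appendix C gives the construction. For fixed $\varepsilon$, it replaces BKB's $\widetilde O(TAd^2)$ time by $\widetilde O(T+Ad+d^{\omega+1})$, with a dictionary that is larger by logarithmic factors.

## 4 Regret Analysis

We now state the main result.

**Theorem 3.** *There is a universal constant $c$ such that, with probability at least $1-\delta$, PKB satisfies all conclusions of Theorem 1 and*

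$$R_T\le c\Lambda\left[\Big(\sqrt\lambda F+\xi\sqrt{\min\{\log(2A),d\}+\log(1/\delta)}\Big)\sqrt{dT}+\kappa Fd\right].$$

For fixed $\kappa,\lambda,F,\xi,\delta$, Theorem 2 of Calandriello et al. (2019) gives $O(d\sqrt T\log T)$. Theorem 3 removes the $\log T$ for every $A$, and gains a further factor $\sqrt{d/\log A}$ when $\log A<d$. In each bound, $d$ refers to the algorithm's own pulls.

Ma and Scarlett (2026) prove that every fixed non-constant kernel on a finite set has minimax regret $\Omega(\sqrt{T\gamma_T/\log T})$ under Gaussian noise, with $\lambda=\xi^2/F^2$. Since $d\le1+2\gamma_T$, the regret of PKB is optimal up to logarithms. The next theorem shows that its use of the kernel is optimal too.

**Theorem 4.** *Let $A\ge24$ and $r,T\ge1$ be integers, let $\kappa,F,\xi>0$, and let the noise be $\mathcal N(0,\xi^2)$. For every randomized learner there are a kernel of rank at most $r+1$ with $k(x,x)=\kappa^2$ and a function of norm at most $F$ on which, with probability at least $1/4$, the learner either makes more than $Ar/400$ kernel evaluations or suffers*

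$$R_T\ge\tfrac18\min\{\kappa FT,\ \xi\sqrt{AT}\}.$$

To compare the two theorems, take $\kappa=F=\xi=\lambda=1$ and $\delta=1/10$. On these kernels $d\le r+2$. Once $\min\{A,T\}$ exceeds a constant times $r\log A$, the bound of Theorem 3 lies below the threshold of Theorem 4. Any learner with that guarantee therefore needs $\Omega(Ar)$ evaluations and $\Omega(T+Ar)$ time, with constant probability, on some such instance.

The threshold $\min\{T,\sqrt{AT}\}$ is attainable in expectation, up to a constant, with no kernel at all (Audibert and Bubeck, 2009). Below the budget $Ar/400$, the kernel thus gives no improvement in the worst-case rate.

### 4.1 Proof sketch

**Confidence intervals.** Within a phase, the design does not depend on that phase's rewards. Fixed-design concentration therefore gives $|\mu_D-f|\le\beta_\ell\sigma_D$. The mean is exact, so probing introduces no bias.

**Bounding the regret.** Phase $\ell$ makes $O(\Lambda d2^\ell)$ pulls, each with gap $O(\beta_{\ell-1}2^{-\ell/2})$. The resulting bounds grow geometrically until $2^\ell\approx T/d$. After that they decay geometrically, since no phase has more than $T$ pulls. Appendix D gives the details.

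**The lower bound.** We split the arms at random into $r$ groups with identical features, and hide the only rewarding arm in a group of its own. Ruling out an arm through the kernel takes about $r$ evaluations, while ruling it out through rewards is an ordinary $A$-armed bandit problem. Appendix E combines the two obstacles.

## 5 Discussion

**The remaining gap.** We do not know whether the term $d^\omega$ is necessary when both $A<d^{\omega-1}$ and $T<d^\omega$. In that range our bounds match for kernel evaluations but not for time. We have not optimized the logarithmic factors in the running time, and the analysis assumes exact arithmetic.

**Structured kernels.** Theorem 4 concerns learners that work for every kernel through evaluations alone. It does not exclude faster methods that use coordinates, such as Fourier expansions in low dimension.

**Changing arm sets.** PKB uses a known horizon and a fixed finite arm set, while BKB also accepts new arms over time. Theorem 2 permits arbitrary choices within a fixed pool, but it tracks variances only. We leave open a corresponding regret guarantee when the available arms change.

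## Appendix A. Properties of the posterior variance

### A.1 Elementary facts

By the Sherman–Morrison formula, appending $(z,n)$ to $D$ decreases $\sigma_D^2(x)$ by

$$\frac{n\,(\phi(x)^\top V_D^{-1}\phi(z))^2}{1+n\sigma_D^2(z)}.\tag{2}$$

In particular, the variance of $z$ falls below $1/n$. The determinant of $V_D$ is multiplied by $1+n\sigma_D^2(z)$, and $d_{\rm eff}(D)$ does not decrease. Since $\lambda I\preceq V_D\preceq\lambda\rho_DI$,

$$\frac{k(x,x)}{\lambda\rho_D}\le\sigma_D^2(x)\le\frac{k(x,x)}\lambda.\tag{3}$$

For $h\ge0$ and $\theta\ge1$, two applications of $\log y\le y-1$ give

$$\log(1+h)\le\frac h{1+h}\big(1+\log(1+h)\big)\le\frac h{1+h}\log\theta+\frac h\theta.\tag{4}$$

Summing the first inequality over eigenvalues recovers a bound of Calandriello et al. (2017):

$$\log\det(V_T/\lambda)\le d\,\big(1+\log(1+T\kappa^2/\lambda)\big).\tag{5}$$

### A.2 Proof of Lemma 1

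Arms with $k(x,x)=0$ have variance zero and are set aside. If $B\le m$, we compute (1) exactly in $O(m^\omega)$ time. Assume from now on that $B>m$.

**Additive accuracy.** Suppose we know positive numbers $u_x\ge\sigma_D^2(x)$. The matrix

$$C_{xy}=\frac{\phi(x)^\top V_D^{-1}\phi(y)}{\sqrt{u_xu_y}},\qquad x,y\in\mathcal B,$$

is positive semidefinite with diagonal at most one. We estimate its diagonal to an additive error $\theta$.

Let $v_1,\dots,v_m$ be independent and uniform in $\mathcal B$. Put $U_i=(v_1,\dots,v_i)$ and

$$C^{(i)}=C-C_{\cdot U_i}(C_{U_iU_i}+I)^{-1}C_{U_i\cdot},\qquad C^{(0)}=C.$$

This is the covariance $C$ conditioned on $i$ observations with unit noise. Hence $0\preceq C^{(i)}\preceq C$, and with $v=v_{i+1}$,

$$C^{(i)}_{xx}-C^{(i+1)}_{xx}=\frac{(C^{(i)}_{xv})^2}{1+C^{(i)}_{vv}}\ge\frac12(C^{(i)}_{xv})^2.$$

Draw $J$ independently and uniformly from $\{0,\dots,m-1\}$. The *pilot* is $U=U_J$, and we write $C'=C^{(J)}$. Since $v_{i+1}$ is independent of $C^{(i)}$, telescoping gives

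$$\mathbb E\Big[\frac mB\sum_{y\in\mathcal B}(C'_{xy})^2\Big]=\sum_{i=0}^{m-1}\mathbb E(C^{(i)}_{xv_{i+1}})^2\le2C_{xx}\le2.\tag{6}$$

Compute $W$ with $WW^\top=(C_{UU}+I)^{-1}$. One *probe* cuts a random permutation of $\mathcal B$ into $\lceil B/m\rceil$ blocks of size at most $m$. It draws independent uniform sign vectors $g\in\{\pm1\}^{\mathcal B}$ and $h\in\{\pm1\}^J$. With $P(x)$ the block containing $x$, it returns

$$Z_x=(C_{xU}Wh)^2+g_x\sum_{y\in P(x)}C'_{xy}g_y.$$

Given the pilot, the two terms are independent. For any vector $a$, the variable $(a^\top h)^2$ has mean $\|a\|^2$ and variance at most $2\|a\|^4$. So the first term has mean $C_{xx}-C'_{xx}\le1$ and variance at most $2$.

Given also the blocks, the second term has mean $C'_{xx}$ and variance $\sum_{y\in P(x)\setminus\{x\}}(C'_{xy})^2$. Each $y\ne x$ lies in $P(x)$ with probability at most $(m-1)/(B-1)\le m/B$. By (6),

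$$\mathbb E[Z_x\mid U]=C_{xx},\qquad\mathbb E\operatorname{Var}(Z_x\mid U)\le4.$$

The average of $\lceil16/\theta^2\rceil$ probes with a shared pilot therefore has mean squared error at most $\theta^2/4$. It errs by more than $\theta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $O(\log(2B/\delta_0))$ independent averages is within $\theta$ for all $x$, with probability at least $1-\delta_0$.

**Cost.** Forming $M_D$, $C_{UU}$ and $W$ takes $O(m^\omega)$ time and $O(m^2)$ evaluations. By (1), any submatrix of $C$ with at most $m$ rows and columns can be applied to a vector in $O(m^2)$ time and space, including kernel evaluations. For each block $P$, a probe needs only

$$C_{PU}Wh\qquad\text{and}\qquad C_{PP}g_P-C_{PU}WW^\top C_{UP}g_P.$$

Thus a probe costs $O(Bm)$.

**Relative accuracy.** Start from $u_x=k(x,x)/\lambda$. Repeat the following $R=\lceil\log_2\rho_D\rceil$ times: estimate the diagonal with $\theta=1/8$, and halve $u_x$ if the estimate of $C_{xx}$ is at most $3/8$.

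Suppose all estimates are accurate. A bound is halved only if $C_{xx}\le1/2$, so it remains an upper bound. If it is ever left unchanged, then $C_{xx}>1/4$ from then on. If it is halved all $R$ times, then $C_{xx}\ge1$ by (3). In both cases $1/4\le C_{xx}\le1$ at the end.

A last estimate with $\theta=\varepsilon/4$, multiplied by $u_x$, has relative error at most $\varepsilon$. We clip it to the interval (3), which cannot increase the error. Taking $\delta_0=\delta/(R+1)$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 Bounding the number of filters

A filter *succeeds* if Probe is accurate. The arms it keeps then have $\sigma_D^2>2^{-j}$, and the arms it removes have $\sigma_D^2\le2^{1-j}$. Variances only decrease within a phase, so part 1 holds if all filters succeed.

Consider a draw that starts with $m$ entries in $D$. It *succeeds* if at least one of the following holds:

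- (a) it appends at least $m+1$ entries;
- (b) afterwards, at most half of the arms of $\mathcal B$ have variance above $2^{-j}$.

Let $I_i=1$ if the $i$th sample is appended or the condition in (b) already holds before that sample, and $I_i=0$ otherwise. Given the earlier samples, $I_i=1$ with probability at least $1/2$. If the draw fails, the condition in (b) never held, so $\sum_iI_i<m+1\le s/4$. By stochastic domination and Hoeffding's inequality, this has probability at most $e^{-s/8}\le\delta'$.

An arm is appended at most once per level, because its variance then drops below $2^{-j}$. A draw of type (a) at least doubles $|D|+1$, so a level has at most $\log_2(A+1)$ such draws. After a draw of type (b), a successful filter at least halves $\mathcal B$. Before any failure, a level therefore has at most $\log_2(2A)$ draws of type (b).

There are at most $(L+1)^2$ levels. The first failure, if there is one, thus occurs among the first $N$ filters or the first $N$ draws. Its probability is at most $2N\delta'=\delta/2$. We now assume there is no failure, so the run has at most $N$ filters and $N$ draws.

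### B.2 Bounding the size of a level

Let $D_0$ be the design at the start of level $j$. Let $D_1$ extend it by the $p$ entries of this level that are pulled completely. They form an initial segment of the level. Put

$$H=V_{D_0}^{-1/2}(V_{D_1}-V_{D_0})V_{D_0}^{-1/2},\qquad b=\max\{4,\kappa^2/\lambda\}.$$

Every active arm has $2^j\sigma_{D_0}^2\le b$, by part 1 if $j\ge1$ and by (3) if $j=0$. Hence $\operatorname{Tr}H\le bp$. Each entry at least doubles the determinant, so $\log\det(I+H)\ge p\log2$. Finally, all pulls in $D_1$ occur in $X_T$, and therefore

$$\operatorname{Tr}\big(H(I+H)^{-1}\big)=\operatorname{Tr}\big((V_{D_1}-V_{D_0})V_{D_1}^{-1}\big)\le d_{\rm eff}(D_1)\le d-1.$$

Summing (4) with $\theta=6b$ over the eigenvalues of $H$ gives

$$p\log2\le(d-1)\log(6b)+p/6.$$

Thus $p\le2(d-1)\log(6b)\le9\Lambda(d-1)$. At most one more entry is interrupted by the horizon, which proves part 2.

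### B.3 Bounding the cost

Whenever a filter, draw or elimination starts, all entries of $D$ have been pulled completely. Hence $|D|\le9\Lambda d(L+1)=\widetilde O(d)$ and $\rho_D\le2+T\kappa^2/\lambda$. By Lemma 1 and (1), each filter and each elimination takes $\widetilde O(Ad+d^\omega)$ time.

For a draw with samples $z_1,\dots,z_s$, form $G_{ab}=2^j\phi(z_a)^\top V_D^{-1}\phi(z_b)$ in $O(s^\omega)$ time. The scan depends only on $G$, as in the block selection of Epperly et al. (2024), and we perform it recursively.

A single index is accepted if its diagonal entry exceeds one. For a longer list, scan the first half, obtaining an accepted set $P$. Then scan the second half $Q$ using

$$G_{QQ}-G_{QP}(G_{PP}+I)^{-1}G_{PQ}.$$

By the Woodbury identity, this is the matrix for the updated design. The time obeys $t(s)\le2t(\lceil s/2\rceil)+O(s^\omega)$, so it is $O(s^\omega)=\widetilde O(d^\omega)$.

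The pulls cost $O(T)$, and only one reward sum per entry is stored. Every other operation uses $\widetilde O(Ad+d^2)=\widetilde O(Ad)$ kernel evaluations and $\widetilde O(A+d^2)$ space. Since $N=\widetilde O(1)$, part 3 follows. ∎

## Appendix C. Proof of Theorem 2

We first analyze an ideal process and then implement it. Arms with $k(x,x)=0$ have no effect and are ignored. In this appendix,

$$\theta=\varepsilon/4,\qquad\delta_0=\delta/6,\qquad\iota=\log(4AT^2/\delta_0),\qquad q=8\iota/\theta^2.$$

### C.1 The ideal process

Start with $D_0=\emptyset$ and table entries $u_x=k(x,x)/\lambda$. At step $t$, put $p_t=\min\{1,qu_{x_t}\}$ and draw $b_t\sim\mathrm{Bernoulli}(p_t)$. If $b_t=0$, nothing changes. If $b_t=1$:

1. Obtain $D_t$ by appending $(x_t,1/p_t)$ to $D_{t-1}$.
2. Draw independent counts $N_{x,t}\sim\mathrm{Poisson}(w_{x,t})$, where
$$w_{x,t}=\frac\iota\theta\cdot\frac{\sigma_{D_{t-1}}^2(x)-\sigma_{D_t}^2(x)}{u_x}.$$
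3. Refresh $u_x$ on $\mathcal B=\{x:N_{x,t}\ge1\}$ using $\mathrm{Probe}(D_t,\mathcal B,\theta/2,\delta_0/T)$.

We set $w_{x,t}=N_{x,t}=0$ when $b_t=0$. The output $\widetilde\sigma_t^2(x)$ is the value of $u_x$ after step $t$. We prove that after every step,

$$|\sigma_{D_t}^2(x)-u_x|\le2\theta u_x\quad\text{for all }x,\tag{7}$$

$$(1-\theta)V_t\preceq V_{D_t}\preceq(1+\theta)V_t.\tag{8}$$

Together these place $\sigma_t^2(x)/u_x$ between $(1-\theta)(1-2\theta)$ and $(1+\theta)(1+2\theta)$. This interval lies in both $[1-\varepsilon,1+\varepsilon]$ and $[1/3,2]$.

### C.2 Accuracy of the table

With probability at least $1-\delta_0$, all calls to Probe succeed. A value set at step $s$ then satisfies $|\sigma_{D_s}^2(x)-u_x|\le\theta u_x$.

For fixed $x$ and $0\le s<T$, the product $\prod_{s<i\le t}e^{w_{x,i}}\mathbf 1\{N_{x,i}=0\}$ is a nonnegative martingale in $t$ with mean one. By the maximal inequality and a union bound, none of these products exceeds $e^\iota$, except with probability $ATe^{-\iota}\le\delta_0$.

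Apply this with $s$ the last refresh of $x$ up to step $t$, or $s=0$ if there was none. The value $u_x$ has been constant since then, so the rates telescope and $\sigma_{D_s}^2(x)-\sigma_{D_t}^2(x)\le\theta u_x$. Thus (7) holds for all $t$ with probability at least $1-2\delta_0$.

### C.3 Accuracy and size of the dictionary

The insertion rule is online leverage score sampling (Cohen et al., 2016; Calandriello et al., 2017). Its robustness to adaptive inputs is due to Goranci et al. (2026). We include a proof for our approximate probabilities.

Let $\tau$ be the first step after which (7) or (8) fails, with $\tau=\infty$ if there is none. Write $\phi_t=\phi(x_t)$ and $\psi_t=V_t^{-1/2}\phi_t$, and define

$$\zeta_t=\mathbf 1\{t\le\tau\}(b_t/p_t-1),\qquad E_t=\sum_{i\le t}\zeta_i\phi_i\phi_i^\top,\qquad Z_t=\zeta_t\psi_t\psi_t^\top.$$

For $t\le\tau$ we have $E_t=V_{D_t}-V_t$. Also, either $p_t=1$ or $\|\psi_t\|^2/p_t\le R:=2/q$, because $\|\psi_t\|^2\le\sigma_{t-1}^2(x_t)\le2u_{x_t}$.

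Let $\mathbb E_t$ condition on the past and on $x_t$. Then $\mathbb E_tZ_t=0$, $\|Z_t\|\le R$ and $\mathbb E_tZ_t^2\preceq R\psi_t\psi_t^\top$. Put $\nu=\theta/(2R)$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and the operator monotonicity of the logarithm, we get

$$\log\mathbb E_te^{\pm\nu Z_t}\preceq\nu^2R\psi_t\psi_t^\top.$$

For either sign, let

$$Y_t=\pm\nu E_t-\nu^2R(V_t-\lambda I),\qquad\Psi_t=\operatorname{Tr}\exp(V_t^{-1/2}Y_tV_t^{-1/2}).$$

For a fixed symmetric $H$ and a bounded random symmetric $Z$, Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+Z}\le\operatorname{Tr}\exp(H+\log\mathbb Ee^Z)$ (Tropp, 2012, Corollary 3.3). By monotonicity of the trace exponential,

$$\mathbb E_t\Psi_t\le\operatorname{Tr}\exp(V_t^{-1/2}Y_{t-1}V_t^{-1/2})\le\Psi_{t-1}+A.$$

For the last step, apply the Courant–Fischer formula to $v^\top Y_{t-1}v/v^\top Vv$. When $V$ increases from $V_{t-1}$ to $V_t$, each eigenvalue stays at most the maximum of zero and its former value. There are at most $A$ eigenvalues.

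It follows that $\mathbb E\Psi_t\le A(t+1)\le2AT$. By Markov's inequality, with probability at least $1-\delta_0$ we have $\Psi_t\le e^\iota$ for both signs and all $t\le T$. Then $Y_t\preceq\iota V_t$, and

$$\pm E_t\preceq(\nu R+\iota/\nu)V_t=\theta V_t.$$

So (8) holds for all $t\le\min\{\tau,T\}$. Together with C.2, this forces $\tau=\infty$.

We use one more concentration fact. If successive counts $n_i$ are conditionally Bernoulli or Poisson with means $\mu_i$, then $\exp(\sum n_i-2\sum\mu_i)$ is a supermartingale. Hence, with probability at least $1-\delta_0$,

$$\sum_in_i\le2\sum_i\mu_i+\log(1/\delta_0).\tag{9}$$

When $\tau=\infty$,

$$\sum_tp_t\le3q\sum_t\min\{1,\sigma_{t-1}^2(x_t)\}\le6q\log\det(V_T/\lambda).$$

By (5) and (9), $m:=1+|D_T|=\widetilde O(d/\varepsilon^2)$.

Taking traces in (8) shows that $\log\rho_{D_T}=\widetilde O(1)$. By (7) and $1-y\le\log(1/y)$, we have $w_{x,t}\le(2\iota/\theta)\log(\sigma_{D_{t-1}}^2(x)/\sigma_{D_t}^2(x))$. Telescoping and using (3),

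$$\sum_{t,x}w_{x,t}\le(2\iota/\theta)A\log\rho_{D_T}=\widetilde O(A/\varepsilon).\tag{10}$$

### C.4 Drawing the counts

It remains to draw the counts without computing every rate. We use a tree of sketches with a rejection step, adapting techniques that van den Brand et al. (2020, 2021) developed for explicit matrices.

By (1) and (2), at an insertion $w_{x,t}=(k_{D_t}(x)^\top a_t)^2/u_x$, for a vector $a_t$ computable in $O(m^\omega)$ time. Place the arms at the leaves of a balanced binary tree of height at most $h=\lceil\log_2(2A)\rceil$. At the start, draw independent uniform vectors $g_x\in\{\pm n^{-1/2}\}^n$. Each node $v$ stores

$$G_v=\sum_{x\text{ below }v}g_xk_D(x)^\top/\sqrt{u_x}$$

for the current dictionary and table. Then $\widehat W_v=\|G_va_t\|^2$ estimates $W_v=\sum_{x\text{ below }v}w_{x,t}$.

For a fixed vector $y$, the value $\|\sum_xy_xg_x\|^2$ is within a factor $e^{\pm1/(2h)}$ of $\|y\|^2$, except with probability $2e^{-\Omega(n/h^2)}$ (Achlioptas, 2003). The ideal process is independent of the $g_x$. With a suitable $n=O(h^2\iota)$, all node estimates at all of its steps therefore have this accuracy, with probability at least $1-\delta_0$.

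The implementation launches a $\mathrm{Poisson}(5\widehat W_{\rm root})$ number of independent walks from the root. Each walk chooses children in proportion to their estimates. On reaching a leaf $x$ by a path of probability $\pi_x$, it computes $w_{x,t}$ exactly. It adds one to $N_{x,t}$ with probability

$$\min\{1,\ w_{x,t}/(5\widehat W_{\rm root}\pi_x)\}.$$

If the estimates are accurate, then $\pi_x\ge e^{-1}w_{x,t}/W_{\rm root}$, so $5\widehat W_{\rm root}\pi_x\ge5e^{-3/2}w_{x,t}\ge w_{x,t}$. By Poisson thinning, the counts are then exactly independent Poisson variables with means $w_{x,t}$.

For each fixed value of the $g_x$, we can thus couple the implemented and ideal processes so that they agree until the first inaccurate estimate. They agree throughout with probability at least $1-\delta_0$.

By (9) and (10), there are $\widetilde O(A/\varepsilon)$ walks, and at most that many refreshes. A walk costs $\widetilde O(m)$, as does updating the ancestors of a refreshed arm. An insertion adds one column to every $G_v$, which takes $\widetilde O(A)$ time from the leaves upward.

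There are fewer than $m$ calls to Probe, on sets of total size $\widetilde O(A/\varepsilon)$. Together they cost $\widetilde O(Am\varepsilon^{-3}+m^{\omega+1})$. Every step without an insertion costs $O(1)$. We have excluded six events of probability at most $\delta_0$ each, which proves the theorem. ∎

## Appendix D. Proof of Theorem 3

### D.1 Bounding the confidence intervals

Fix a phase $\ell\le L$. Condition on all random bits of the learner and on the rewards of earlier phases. This determines the design $D$ and whether the phase is completed. Suppose it is.

Let $\Phi$ have the features of the phase's pulls as rows, and let $\eta$ be the corresponding noise. Conditionally, $\mathbb Ee^{a^\top\eta}\le e^{\xi^2\|a\|^2/2}$ for every vector $a$, and

$$\mu_D(x)-f(x)=\phi(x)^\top V_D^{-1}\Phi^\top\eta-\lambda\phi(x)^\top V_D^{-1}w_\star.$$

The second term has absolute value at most $\sqrt\lambda F\sigma_D(x)$. We bound the first in one of two ways, chosen according to the already determined design.

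If $\log(2A)\le d_{\rm eff}(D)$, we use $\|\Phi V_D^{-1}\phi(x)\|\le\sigma_D(x)$ and a union bound. With probability at least $1-\delta_\ell$, the first term has absolute value at most $\xi\sigma_D(x)\sqrt{2\log(2A/\delta_\ell)}$ for all $x$.

Otherwise, Cauchy–Schwarz bounds it by $\sigma_D(x)\sqrt{\eta^\top Q\eta}$, where $Q=\Phi V_D^{-1}\Phi^\top$. The eigenvalues $q_i$ of $Q$ lie in $[0,1]$ and sum to $d_{\rm eff}(D)$. Following Hsu et al. (2012), introduce an independent standard Gaussian vector $g$. Then

$$\mathbb Ee^{\eta^\top Q\eta/(4\xi^2)}=\mathbb Ee^{g^\top Q^{1/2}\eta/(\sqrt2\xi)}\le\mathbb Ee^{g^\top Qg/4}=\prod_i(1-q_i/2)^{-1/2}\le e^{d_{\rm eff}(D)/2}.$$

So $\eta^\top Q\eta\le4\xi^2(d_{\rm eff}(D)+\log(1/\delta_\ell))$ with probability at least $1-\delta_\ell$.

In both cases $|\mu_D(x)-f(x)|\le\beta_\ell\sigma_D(x)$ for all $x$. Since $\sum_\ell\delta_\ell\le\delta/2$, this holds in all completed phases, together with Theorem 1, with probability at least $1-\delta$.

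### D.2 Bounding the regret

On this event, the estimation error on $\mathcal A_\ell$ at the end of phase $\ell$ is at most $\beta_\ell2^{(1-\ell)/2}$. By induction, $x_\star$ is never eliminated, and each survivor has a gap of at most four times this bound. Every arm pulled in a phase $\ell\ge1$ thus has gap at most $8\beta_{\ell-1}2^{-\ell/2}$.

Put

$$a_\ell=d2^\ell/T,\qquad\chi=\min\{\log(2A),d\},\qquad\beta=\sqrt\lambda F+\xi\sqrt{\chi+\log(1/\delta)}.$$

Since $2^L\le2T$, we have $1/\delta_{\ell-1}\le16d/(a_\ell\delta)$. Moreover $\log16\le4\chi$, and $\log d\le\chi$ because $d\le2A$. Writing $\log_+=\max\{\log,0\}$ and using $d_{\rm eff}(D)\le d$, we obtain

$$\beta_{\ell-1}\le\sqrt\lambda F+2\xi\sqrt{6\chi+\log(1/\delta)+\log_+(1/a_\ell)}\le5\beta\sqrt{1+\log_+(1/a_\ell)}.$$

By Theorem 1, phase $\ell\le L$ makes at most $\min\{T,18\Lambda d2^\ell\}\le18\Lambda T\min\{1,a_\ell\}$ pulls. The last bound also holds for phase $L+1$, since $a_{L+1}\ge1$. Phase $0$ makes at most $9\Lambda d$ pulls, each with gap at most $2\kappa F$. Therefore

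$$R_T\le18\Lambda\kappa Fd+720\Lambda\beta\sqrt{dT}\sum_{\ell\ge1}\min\{a_\ell^{1/2},a_\ell^{-1/2}\}\sqrt{1+\log_+(1/a_\ell)}.$$

The numbers $a_\ell$ form a geometric sequence with ratio two, so the sum is bounded by a universal constant. ∎

## Appendix E. Proof of Theorem 4

We combine random cluster kernels, which Fernández et al. (2019) used for regression lower bounds, with the change of measure of Auer et al. (2002).

Modify the learner so that, when it is about to exceed $Ar/400$ evaluations, it instead pulls a fixed arm until the end. It suffices to show that the modified learner suffers the stated regret with probability at least $1/4$ on some instance.

**The instances.** Give each arm an independent uniform color $c(x)\in\{1,\dots,r\}$, and let $k_c(x,y)=\kappa^2\mathbf 1\{c(x)=c(y)\}$. Let $k_{c,a}$ be the kernel obtained by giving arm $a$ a new color of its own. It has rank at most $r+1$. Set

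$$\Delta=\min\{\kappa F,\ \tfrac\xi4\sqrt{A/T}\},\qquad f_a(x)=\Delta\mathbf 1\{x=a\}.$$

Since $f_a=(\Delta/\kappa^2)k_{c,a}(a,\cdot)$, its norm for $k_{c,a}$ is $\Delta/\kappa\le F$.

Let $\mathbb P_0$, $\mathbb P_a'$ and $\mathbb P_a$ be the laws of the colors, random bits and rewards under $(k_c,0)$, $(k_c,f_a)$ and $(k_{c,a},f_a)$ respectively. The middle experiment is used only for comparison.

**A neglected arm.** Let $N_a$ count the pulls of $a$, and let $Q_a$ count the evaluations that pair $a$ with another arm. We have $\sum_aN_a=T$ and $\sum_aQ_a\le Ar/200$. Fewer than a third of the arms can exceed three times the average in either expected count. So some arm $a$ satisfies

$$\mathbb E_0N_a\le3T/A,\qquad\mathbb E_0Q_a\le3r/200.$$

Let $M$ be the event that an evaluation pairing $a$ with another arm returns a nonzero value. Compare the run under $(k_c,0)$ with the run under $(k_{c,a},0)$, using the same colors, bits and noise. The latter run does not depend on $c(a)$. Let $v_1,v_2,\dots$ be the other arms that it pairs with $a$.

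The two runs agree until the first $i$ with $c(v_i)=c(a)$. The probability that such an $i\le r/8$ exists is at most $1/8$. Hence

$$\mathbb P_0(M)\le\tfrac18+\mathbb P_0(Q_a>r/8)\le\tfrac18+\tfrac{24}{200}<\tfrac14.$$

Also $\mathbb P_0(N_a>T/2)\le6/A\le1/4$. The event $G=M^{\mathsf c}\cap\{N_a\le T/2\}$ therefore has $\mathbb P_0(G)\ge1/2$.

**Changing the rewards and the kernel.** The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a')=\frac{\Delta^2}{2\xi^2}\,\mathbb E_0N_a\le\frac3{32}.$$

By Pinsker's inequality, $\mathbb P_a'(G)\ge\frac12-\sqrt{3/64}>\frac14$. On $G$, every kernel value that the learner sees is the same for $k_c$ and $k_{c,a}$. With shared colors, bits and noise, the runs under $\mathbb P_a'$ and $\mathbb P_a$ then coincide. Thus $\mathbb P_a(N_a\le T/2)\ge1/4$.

By averaging, the same bound holds for some fixed coloring. On that instance, $N_a\le T/2$ implies

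$$R_T\ge\Delta T/2\ge\tfrac18\min\{\kappa FT,\ \xi\sqrt{AT}\}.\qquad∎$$
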